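# The exact worst-case bias of equalized odds postprocessing under imperfect group information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equalized odds postprocessing is often fitted to data in which the protected attribute is recorded with errors. For two groups, Awasthi, Kleindessner and Morgenstern (2020) bounded the bias of the resulting classifier by a multiple of the original bias. We determine the exact worst-case bias, for any number of groups. With two groups, our formula strictly improves their bound under their own assumptions. We also compute the worst case over unknown group proportions in closed form, and we characterize the noise mechanisms under which postprocessing never increases the bias. With four or more groups, almost no mechanism has this property. Finally, we give optimal multiplicative bounds when the attribute is also perturbed at prediction time.

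## 1 INTRODUCTION

Methods for group fairness need to know which group each data point belongs to. This information is often imputed, misreported, or randomized for privacy. A practitioner who runs a standard method on such data would like to know how much bias can remain, and whether the method can make matters worse.

Awasthi et al. (2020) studied this question for the equalized odds (EO) postprocessing method of Hardt et al. (2016). They consider two groups and noise that is conditionally independent of the given classifier. Their main theorem says that a classifier with bias $b$ is turned into one with bias at most $Fb$. The factor $F$ is explicit, and it is at most one if the two flipping probabilities sum to at most one. They leave open the cases of more than two groups, noise at prediction time, equality of opportunity, and postprocessing of scores.

Our main contribution is to replace this bound by the exact worst case, for any number $k$ of groups. As an illustration, take two groups that are equally likely within each class, and flip the attribute with probability $\gamma<1/2$. The earlier bound is $2\gamma b$. The exact worst case is $\gamma b(2-b)/(1-\gamma b)$, which is smaller by a factor of up to two.

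With more groups, the conclusion changes. For a given noise matrix and unknown group proportions, the worst-case bias is

$$
1-(1-b)\left(\frac{\sqrt{1-b}+\sqrt\theta}{1+\sqrt{\theta(1-b)}}\right)^2,
$$

where $\theta\in[0,1]$ is a minimal cross-ratio of the entries of the matrix. This exceeds $b$ unless $\theta=1$. For $k=2$, the condition $\theta=1$ is precisely that of Awasthi et al. For $k\ge3$, arbitrarily small noise rates can give $\theta=0$, and the worst case is then $2b-b^2$.

We also extend the analysis to the other three cases listed above.

## 2 EQUALIZED ODDS

We work in the distributional setting. Let $Y\in\{-1,+1\}$ be the label, $A\in[k]=\{1,\dots,k\}$ the protected attribute, and $\widetilde Y\in\{-1,+1\}$ a given predictor. We assume $k\ge2$ and $\Pr[Y=y,A=a]>0$ for all $y,a$. The bias of a predictor $\widehat Y$ in class $y$ is

$$
\operatorname{Bias}_{y}(\widehat Y)=\max_{a,a'}\Big(\Pr[\widehat Y=1\mid Y=y,A=a]-\Pr[\widehat Y=1\mid Y=y,A=a']\Big).
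$$

The EO method outputs $+1$ with probability $p_{\tilde y,a}$ on a point with $\widetilde Y=\tilde y$ and $A=a$. Write

$$
s_a=p_{1,a}-p_{-1,a},\qquad f_a(x)=p_{-1,a}+s_ax,\qquad H(y,a)=\Pr[\widetilde Y=1\mid Y=y,A=a].
$$

The map $f_a$ sends a positive rate of $\widetilde Y$ to the corresponding positive rate of the output. The probabilities minimize the error subject to equal rates in all groups:

$$
\min_{p\in[0,1]^{2k},\,c_1,\,c_{-1}}\ \Pr[Y=1](1-c_1)+\Pr[Y=-1]\,c_{-1}
\quad\text{s.t.}\quad f_a(H(y,a))=c_y\ \text{ for all }y,a. \tag{1}
$$

Our upper bounds and our matching examples hold for every optimal solution, so no tie-breaking rule is needed.

## 3 ANALYSIS UNDER PERTURBATION OF THE ATTRIBUTE

We first fix the noise model. We then treat noise in the training phase alone, followed by noise in both phases. All proofs are in Appendix A.2.

### 3.1 Noise Model

In the *training phase*, (1) is solved with a corrupted attribute $A_{\rm c}\in[k]$ in place of $A$. Thus $H$ is replaced by $H_{\rm c}(y,z)=\Pr[\widetilde Y=1\mid Y=y,A_{\rm c}=z]$. In the *test phase*, the resulting probabilities are applied using an attribute $A_{\rm t}\in[k]$. We call this predictor $\widehat Y_{\rm corr}$. Its bias is always measured with respect to $A$. The model of Awasthi et al. is the case $k=2$ and $A_{\rm t}=A$.

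For a fixed class $y$, which we suppress in the notation, let

$$
\pi_a=\Pr[A=a\mid Y=y],\qquad Q_{az}=\Pr[A_{\rm c}=z\mid Y=y,A=a],
$$

$$
M_{za}=\Pr[A=a\mid Y=y,A_{\rm c}=z]=\frac{\pi_aQ_{az}}{\sum_d\pi_dQ_{dz}}.
$$

As in the earlier work, we require $Q_{aa}>0$ for all $a$ in both classes. For $S\subseteq[k]$ we write $M_z(S)=\sum_{a\in S}M_{za}$, and likewise for other matrices. A *cut* is a triple $(S,a,a')$ with $a\in S$ and $a'\in[k]\setminus S$.

**Assumption I.** Given $Y$ and $A$, the predictor $\widetilde Y$ is independent of $A_{\rm c}$, and it is independent of $A_{\rm t}$.

**Assumption II.** $H_{\rm c}(1,z)>H_{\rm c}(-1,z)$ for all $z\in[k]$.

For $A_{\rm t}=A$, Assumption I is the independence assumption of Awasthi et al. Assumption II says that $\widetilde Y$ is better than guessing within each recorded group, and it can be checked on the training data. We do not need it for two groups. For three groups it cannot be dropped (Section 5).

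### 3.2 Bias of the Derived Predictor under Perturbation in the Training Phase

In this subsection, $A_{\rm t}=A$. For $b\in[0,1]$ define

$$
\rho(M,b)=\max_{\text{cuts }(S,a,a')}\frac{1-b+bM_{a'}(S)}{1-b+bM_a(S)},\qquad
\Psi(M,b)=\frac{\rho(M,b)-1+b}{\max\{1,\rho(M,b)\}}. \tag{2}
$$

**Theorem 1 (Exact worst-case bias).** *Suppose that Assumption I holds, and that Assumption II holds if $k\ge3$. Let $y\in\{-1,+1\}$ and $b=\operatorname{Bias}_y(\widetilde Y)$. Then*

$$
\operatorname{Bias}_y(\widehat Y_{\rm corr})\le\Psi(M,b). \tag{3}
$$

*For every $\pi$, $Q$ and $b\in(0,1)$, there is a distribution with these parameters in class $y$ that satisfies both assumptions and gives equality in (3).*

For $k=2$, the factor of Awasthi et al., in the form derived in their proof, is $F=M_{12}+M_{21}$. Their condition $Q_{12}+Q_{21}\le1$ is equivalent to $F\le1$. The two ratios in (2) are $1-b(1-F)/(1-bM_{12})$ and $1-b(1-F)/(1-bM_{21})$. For $F\le 1$ and $m=\min\{M_{12},M_{21}\}$, we therefore have

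$$
\Psi(M,b)=Fb-\frac{(1-F)\,m\,b^2}{1-mb}.
$$

This is strictly below $Fb$ whenever $b>0$, $m>0$ and $F<1$.

The matrix $M$ depends on the group proportions $\pi$, which may be unknown. To remove this dependence, let $\theta(Q)$ be the largest $\theta\in[0,1]$ such that

$$
\theta\,Q_{da'}Q_{d'a}\le Q_{da}Q_{d'a'}\qquad\text{for all }a,a',d,d'\text{ with }d\ne a'\text{ and }d'\ne a. \tag{4}
$$

In words, take two people whose attributes are both recorded incorrectly, and exchange their records. The new outcome must be at least $\theta$ times as likely as the old one.

**Theorem 2 (Exact worst case over group proportions).** *Fix $Q\ne I$ and $b\in(0,1)$, and let $\theta=\theta(Q)$. Consider all distributions that satisfy Assumptions I and II, have noise matrix $Q$ in class $y$, and have $\operatorname{Bias}_y(\widetilde Y)=b$. Over these distributions,*

$$
\sup\operatorname{Bias}_y(\widehat Y_{\rm corr})=1-(1-b)\left(\frac{\sqrt{1-b}+\sqrt\theta}{1+\sqrt{\theta(1-b)}}\right)^2. \tag{5}
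$$

Awasthi et al. show by two examples that violating their assumptions can increase the bias. Our next result shows that every violating mechanism does so on some distribution.

A *mechanism* is a family of probabilities $\Gamma(z\mid y,a,\tilde y)=\Pr[A_{\rm c}=z\mid Y=y,A=a,\widetilde Y=\tilde y]$ with $\Gamma(a\mid y,a,\tilde y)>0$. We call it *harmless* if

$$
\operatorname{Bias}_y(\widehat Y_{\rm corr})\le\operatorname{Bias}_y(\widetilde Y),\qquad y\in\{-1,+1\},
$$

for every distribution of $(Y,A,\widetilde Y)$ under which Assumption II holds.

**Theorem 3 (Characterization of harmless noise).** *A mechanism is harmless if and only if it does not depend on $\tilde y$ and its noise matrix satisfies $\theta(Q)=1$ in both classes.*

The condition $\theta(Q)=1$ has the following consequences.

- For $k=2$ it reads $Q_{12}Q_{21}\le Q_{11}Q_{22}$, that is, $Q_{12}+Q_{21}\le1$.
- For any $k$, it holds if a member of group $a$ keeps the true attribute with probability $1-u_a$ and otherwise draws one from a common distribution $v$. Indeed, $Q_{az}\ge u_av_z$ with equality off the diagonal, which gives (4) with $\theta=1$. This covers randomized response.
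- For $k\ge3$ it fails, with $\theta=0$, as soon as $Q_{12},Q_{23}>0$ and $Q_{13}=0$.
- For $k\ge4$ it forces $Q_{13}Q_{24}=Q_{14}Q_{23}$. Hence it fails for Lebesgue-almost every $Q$.

### 3.3 Bias of the Derived Predictor under Perturbation in Both Phases

Now let $T_{az}=\Pr[A_{\rm t}=z\mid Y=y,A=a]$ be arbitrary, and put

$$
W=TM,\qquad \kappa=1+\max_{\text{cuts }(S,a,a')}\big\{W_{a'}(S)-W_a(S)\big\}.
$$

We also consider an averaged measure of bias. Let $\operatorname{Dev}_y(\widehat Y)$ be the standard deviation of $\Pr[\widehat Y=1\mid Y=y,A=a]$ when $a$ is drawn from $\pi$.

**Theorem 4 (Optimal factors under noise in both phases).** *Suppose that Assumption I holds.*

*(i) If $k=2$ or Assumption II holds, then $\operatorname{Bias}_y(\widehat Y_{\rm corr})\le\kappa\operatorname{Bias}_y(\widetilde Y)$.*

*(ii) If $T=Q$, then $\operatorname{Dev}_y(\widehat Y_{\rm corr})\le(1-\lambda)\operatorname{Dev}_y(\widetilde Y)$, where $\lambda\in[0,1]$ is the smallest eigenvalue of $W$.*

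*For every choice of base rates and noise matrices, these are the smallest factors valid for all admissible $\widetilde Y$.*

For $k=2$ we have $\kappa=W_{12}+W_{21}=1-\det T\det M$. If the same mechanism acts in both phases, this becomes

$$
\kappa=1-\operatorname{Corr}(A,A_{\rm c}\mid Y=y)^2.
$$

In that case the bias never increases, whatever the noise level. Part (ii) extends this conclusion to any number of groups for the averaged measure.

A simpler argument covers the postprocessing of a score $V$. Let $\mathcal F$ be a class of measurable functions with values in $[0,1]$, and set

$$
B=\sup_{\varphi\in\mathcal F}\max_{a,a'}\Big(\mathbb E[\varphi(V)\mid Y=y,A=a]-\mathbb E[\varphi(V)\mid Y=y,A=a']\Big).
$$

For randomized threshold rules, $B$ is the largest Kolmogorov distance between the score distributions of two groups in class $y$.

**Theorem 5 (Scores).** *Suppose that Assumption I holds with $V$ in place of $\widetilde Y$. Let $\varphi_1,\dots,\varphi_k\in\mathcal F$ be such that $\mathbb E[\varphi_z(V)\mid Y=y,A_{\rm c}=z]$ does not depend on $z$. If $\widehat Y$ equals $+1$ with probability $\varphi_{A_{\rm t}}(V)$, then*

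$$
\operatorname{Bias}_y(\widehat Y)\le B\cdot\max_{a\ne a'}\,(2-W_{aa}-W_{a'a'}).
$$

For $k=2$ this factor equals $\kappa$. We do not claim that it is optimal for $k\ge3$.

All our upper bounds for $y=1$ remain valid for equality of opportunity, where only the true positive rates are constrained. Their proofs use only that constraint and the sign of the slopes $s_z$ (Lemma 1).

### 3.4 Intuition behind (3) and (5)

The correction for a group is computed from the people recorded as its members. With two groups and $F<1$, the noise shrinks the gap between the groups but preserves its sign, so the correction points the right way.

With more groups, a small group's records may come mostly from a large third group. Two small groups can then appear in the wrong order, and the method lowers the rate of the one that was already behind. Such a reversal is possible exactly when $M_{a'}(S)>M_a(S)$ for some cut. The number $\theta(Q)$ measures how strong a reversal the group proportions can produce.

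The bounds are nonlinear in $b$ because $f_z$ must map $[0,1]$ into itself. A large correction forces a slope below one, which also shrinks the part of the gap that the method cannot see.

## 4 RELATED WORK

**Equalized Odds.** The criterion and the postprocessing method are due to Hardt et al. (2016). The closest work to ours is Awasthi et al. (2020). We take from it the noise model, Assumption I, and the expression of the remaining bias through the slopes $s_z$, which (6) below extends to $k$ groups. Our Theorems 1 and 3 strengthen their Theorem 1 and Lemma 1.

**Fairness with Limited Information about the Attribute.** Lamy et al. (2019) show for two groups that attribute noise rescales the fairness violation of a predictor that ignores the attribute. Mozannar et al. (2020) treat several groups under randomized response. They prove that exact fairness of such a predictor is unaffected by the noise, observe that this fails for predictors using the noisy attribute, and modify the linear program using the known noise rates. Celis et al. (2021) also use a known noise matrix to correct the constraints.

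Wang et al. (2020) bound the true violation, for any number of groups, by the total variation distances between true and noisy groups. Our Theorem 5 combines their comparison argument with Assumption I. Bharti et al. (2023) give tight additive bounds for two groups without conditional independence, together with a modified postprocessing method. Xin et al. (2026) study a contraction of group differences under proxy attributes, for audits rather than interventions. To our knowledge, no earlier work determines the worst-case bias of the unmodified EO method in terms of the original bias, or the mechanisms under which that method is harmless.

**Misclassification and Stochastic Matrices.** A related contrast between binary and multi-category variables is known for misclassified confounders (Brenner, 1993; Ogburn and VanderWeele, 2012). The quantity $\theta(Q)$ is a restricted form of the cross-ratio of Birkhoff (1957), and the one-variable optimization in the proof of Theorem 2 is of the kind used for his contraction coefficient. The factor $\kappa$ is the coefficient of Dobrushin (1956) applied to $I-W$. The keep-or-redraw matrices of Section 3.2 are the classical quasi-independent ones (Goodman, 1968).

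## 5 EXAMPLES

In both examples $A_{\rm t}=A$, Assumption I holds, and $\Pr[Y=1]=1/2$. Solving (1) then amounts to maximizing $c_1-c_{-1}$, which equals $s_z\big(H_{\rm c}(1,z)-H_{\rm c}(-1,z)\big)$ for every $z$.

**An attribute that is 90% accurate in every group can do harm.** Let $\pi=(0.49,0.01,0.01,0.49)$. Groups 1 and 2 are mistaken for each other with probability $0.1$, and so are groups 3 and 4. Let $\widetilde Y$ have true positive rates $(0.8,0.9,0.8,0.9)$ and no false positives. Then

$$
H_{\rm c}(1,\cdot)\approx(0.8002,\ 0.8155,\ 0.8845,\ 0.8998).
$$

The optimal solution is $p_{-1,z}=0$ and $p_{1,z}=H_{\rm c}(1,1)/H_{\rm c}(1,z)$. The true positive rates of $\widehat Y_{\rm corr}$ are approximately $(0.800,0.883,0.724,0.800)$. The bias rises from $0.1$ to about $0.159$, while the worst case (5) is $0.19$.

**Assumption II is needed for three groups.** In class $+1$, let $\pi=(0.05,0.05,0.9)$, and let $Q$ have diagonal entries $0.8$ and off-diagonal entries $0.1$. Let class $-1$ be free of noise. Then $\theta=1$ in both classes. Take true positive rates $(0.7,0.7,0.4)$ and false positive rates $(0.4,0.6,0)$.

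Here $H_{\rm c}(1,\cdot)=(1/2,1/2,59/146)$, so Assumption II fails for $z=2$. The maximum $c_1-c_{-1}=0.1$ forces $f_1(x)=x$ and $f_2(x)=1-x$, and it is attained with $f_3(x)=0.4+0.1x/H_{\rm c}(1,3)$. Groups 1 and 2 receive true positive rates $0.7$ and $0.3$. The bias in class $+1$ rises from $0.3$ to $0.4$.

## 6 DISCUSSION

We determined the worst-case bias of EO postprocessing with a perturbed attribute, for known and for unknown group proportions. The two-group guarantee that the method does no harm extends to more groups precisely under the exchange condition $\theta(Q)=1$. When this condition fails, the risk comes from recorded groups that consist mostly of non-members. If $A_{\rm t}=A$ and all $M_{aa}\ge1/2$, Theorem 5 with $V=\widetilde Y$ rules out any increase.

Two questions remain. The optimal factor for scores with $k\ge3$ is not settled here. Neither is the question of Awasthi et al. about when the perturbation increases the error of the derived predictor.

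## A APPENDIX

### A.1 Notation Used in the Proofs

Negating $Y$, $\widetilde Y$ and $\widehat Y_{\rm corr}$ exchanges the two classes and preserves the program (1), the biases and both assumptions. We may therefore take $y=1$ throughout.

| Symbol | Meaning |
|---|---|
| $r_a$ | $\Pr[\widetilde Y=1\mid Y=1,A=a]$ |
| $\hat r$ | the vector $Mr$ |
| $t_a$ | $\Pr[\widehat Y_{\rm corr}=1\mid Y=1,A=a]$ |
| $c$ | the common training rate $c_1$ |
| $\ell$ | $1-b$ |
| $h(x)$ | $(x-\ell)/\max\{1,x\}$ |
| $\mathbf 1$, $\mathbf 1_S$ | the all-ones vector and the indicator vector of $S$ |

The function $h$ is continuous and nondecreasing, and $\Psi(M,b)=h(\rho(M,b))$.

### A.2 Proofs

We begin with three lemmas.

**Lemma 1.** *Under Assumption I, $H_{\rm c}(1,z)=\hat r_z$ for all $z$, and*

$$
t_a=c+\sum_zT_{az}\,s_z\,(r_a-\hat r_z). \tag{6}
$$

*Under Assumption II, every optimal solution has $s_z\in[0,1]$ for all $z$. Both claims also hold for equality of opportunity.*

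*Proof.* Conditional independence gives $H_{\rm c}(1,z)=\sum_aM_{za}r_a$ and $t_a=\sum_zT_{az}f_z(r_a)$. The constraint $f_z(\hat r_z)=c$ gives $f_z(x)=c+s_z(x-\hat r_z)$, and (6) follows.

Clearly $|s_z|\le1$. Suppose that $s_z<0$. Assumption II then gives $f_z(H_{\rm c}(-1,z))>c$. For equalized odds, this means $c_{-1}>c$, so setting all probabilities to $c$ is feasible and strictly better. For equality of opportunity, replacing $f_z$ alone by the constant $c$ is feasible and strictly better. ∎

If the coordinates of $r$ differ by at most $b$, then

$$
|r_z-\hat r_z|\le b(1-M_{zz})\le\Psi(M,b)\qquad\text{for all }z. \tag{7}
$$

The first inequality holds because $r_z-\hat r_z=\sum_{d\ne z}M_{zd}(r_z-r_d)$. For the second, a cut with $S=[k]\setminus\{z\}$ and $a'=z$ gives $\rho(M,b)\ge1-bM_{zz}$, and $h(1-bM_{zz})=b(1-M_{zz})$.

For $a\ne a'$, put $D=r_a-\hat r_a$ and $D'=\hat r_{a'}-r_{a'}$. When $\hat r_a,\hat r_{a'}>0$, define

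$$
G(r,a,a')=D\min\Big\{1,\frac{\hat r_{a'}}{\hat r_a}\Big\}+D'\min\Big\{1,\frac{\hat r_a}{\hat r_{a'}}\Big\}
=\frac{r_a\hat r_{a'}-r_{a'}\hat r_a}{\max\{\hat r_a,\hat r_{a'}\}}. \tag{8}
$$

The next lemma is the main step. The function $G$ need not be monotone in $r_{a'}$, and we handle this by a reflection.

**Lemma 2.** *Let $b\in(0,1)$. Then $G(r,a,a')\le\Psi(M,b)$ for all $r\in[\ell,1]^k$ and $a\ne a'$.*

*Proof.* Suppose that the maximum of $G$ over all such triples exceeds $\Psi(M,b)$. Call a maximizer *extremal* if it has the largest value of $r_a-r_{a'}$ among all maximizers. One exists by compactness. Let $(r,a,a')$ be extremal.

By (7), each of the two summands in (8) is at most $\Psi(M,b)$. Hence both are positive, so $D,D'>0$. Near $r$ we therefore have $G=\min\{G_1,G_2\}$, where

$$
G_1=\frac{r_a}{\hat r_a}\,\hat r_{a'}-r_{a'},\qquad G_2=r_a-\frac{r_{a'}}{\hat r_{a'}}\,\hat r_a.
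$$

Each $\hat r_z$ is nondecreasing in every coordinate of $r$, and $r_z/\hat r_z$ is nondecreasing in $r_z$. Thus, near $r$,

$$
\frac{\partial G_1}{\partial r_a}\ge0,\qquad
\frac{\partial G_2}{\partial r_a}\ge1-\frac{r_{a'}}{\hat r_{a'}}>0,\qquad
\frac{\partial G_1}{\partial r_{a'}}\le\frac{r_aM_{a'a'}}{\hat r_a}-1,\qquad
\frac{\partial G_2}{\partial r_{a'}}\le0.
$$

A small increase of $r_a$ does not decrease $G$. So every extremal triple has $r_a=1$, and hence $\hat r_a=1-D$.

Let $e=r_{a'}-\ell$, and suppose that $e>0$. If $\hat r_a<\hat r_{a'}$, then $G=G_2$ locally. If $M_{a'a'}<\hat r_a$, then both $G_1$ and $G_2$ are locally nonincreasing in $r_{a'}$. In either case, a small decrease of $r_{a'}$ contradicts extremality. Therefore

$$
\Delta:=\hat r_a-\hat r_{a'}\ge0\qquad\text{and}\qquad 1-M_{a'a'}\le D.
$$

It follows that

$$
D'\le(1-M_{a'a'})(1-r_{a'})\le D(1-e). \tag{9}
$$

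Let $r^*=(1+\ell)\mathbf 1-r$, which lies in $[\ell,1]^k$. Then $(Mr^*)_{a'}=1-e-D'>0$, and (8) gives

$$
G(r,a,a')=D+D'-\frac{\Delta D}{1-D},\qquad G(r^*,a',a)=D+D'-\frac{\Delta D'}{1-e-D'}.
$$

By (9), $D'/(1-e-D')\le D/(1-D)$. Hence $(r^*,a',a)$ is also a maximizer. It is extremal because $r^*_{a'}-r^*_a=r_a-r_{a'}$. But then $r^*_{a'}=1$, which contradicts $r^*_{a'}=1-e$.

Thus $r_a=1$ and $r_{a'}=\ell$, so $G(r,a,a')=h(\hat r_{a'}/\hat r_a)$. The vector $r$ is a convex combination of the vectors $\ell\mathbf 1+b\mathbf 1_S$ with $a\in S$ and $a'\notin S$. Each of these satisfies the linear inequality $\hat r_{a'}\le\rho(M,b)\,\hat r_a$, so $r$ does too. This gives $G(r,a,a')\le\Psi(M,b)$, a contradiction. ∎

**Lemma 3.** *Fix any base rates and noise matrices, and let $g\in[0,1]^k$. For $\varepsilon\in(0,1)$, let $\widetilde Y$ satisfy Assumption I, have no false positives, and have $r=(1-\varepsilon)\mathbf 1+\varepsilon g$. Then Assumption II holds and, for any choice of optimal solutions,*

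$$
(t-c\mathbf 1)/\varepsilon\to(I-W)g\qquad\text{as }\varepsilon\to0.
$$

*Proof.* We have $\hat r_z\ge1-\varepsilon>0=H_{\rm c}(-1,z)$, which is Assumption II. The choice $p_{-1,z}=0$, $p_{1,z}=(1-\varepsilon)/\hat r_z$ is feasible with objective value at most $\varepsilon$. Optimal solutions therefore satisfy $c_1\to1$ and $c_{-1}\to0$. Hence $s_z=(c_1-c_{-1})/\hat r_z\to1$. Since $r_a-\hat r_z=\varepsilon\big(g_a-(Mg)_z\big)$, the claim follows from (6). ∎

**Proof of Theorem 1.**

*Upper bound.* Fix $a\ne a'$. By (6) with $T=I$,

$$
t_a-t_{a'}=s_aD+s_{a'}D'.
$$

By (7), each summand is at most $\Psi(M,b)$. We may therefore assume that both are positive, which implies $b>0$.

Under Assumption II, Lemma 1 then shows that $s_a,s_{a'},D,D'$ are all positive. If $k=2$, then $D=M_{aa'}(r_a-r_{a'})$ and $D'=M_{a'a}(r_a-r_{a'})$, so these four numbers have a common sign. If it is negative, replace $r$ by $\mathbf 1-r$ and $f_z(x)$ by $f_z(1-x)$. This preserves $t$, $b$ and the equations $f_z(\hat r_z)=c$, and it reverses the four signs. So in all cases we may assume that they are positive.

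Since $D,D'>0$ and $M$ has a positive diagonal, both $\hat r_a$ and $\hat r_{a'}$ lie in $(0,1)$. The conditions $f_z(0)\ge0$ and $f_z(1)\le1$ give

$$
t_a-t_{a'}\le D\min\Big\{\frac c{\hat r_a},\frac{1-c}{1-\hat r_a}\Big\}+D'\min\Big\{\frac c{\hat r_{a'}},\frac{1-c}{1-\hat r_{a'}}\Big\}.
$$

As a function of $c$, the right side increases up to $\min\{\hat r_a,\hat r_{a'}\}$, decreases after $\max\{\hat r_a,\hat r_{a'}\}$, and is affine in between. Its values at these two points are $G(r,a,a')$ and $G(\mathbf 1-r,a',a)$, respectively.

In both triples, the vector has range $b$ and the two differences in (8) are positive. The same argument therefore bounds both, and we give it for the first. If $b<1$, add $1-\max_zr_z$ to every coordinate of $r$. This preserves $D$ and $D'$ and moves $\hat r_{a'}/\hat r_a$ towards one, so $G$ does not decrease. The new vector lies in $[\ell,1]^k$, and Lemma 2 applies. If $b=1$, apply Lemma 2 to $(1-b')\mathbf 1+b'r$ and let $b'\uparrow1$. Here $\Psi(M,\cdot)$ is continuous because $M_a(S)\ge M_{aa}>0$ for every cut. This proves (3).

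*Equality.* Let $(S,a,a')$ attain the maximum in (2), and put

$$
r=\ell\mathbf 1+b\mathbf 1_S,\qquad \bar c=\min\{\hat r_a,\hat r_{a'}\}.
$$

Then $0<\ell\le\bar c\le1-bM_{a'a'}<1$. Define

$$
\sigma_z=\begin{cases}\bar c/\hat r_z&\text{if }\hat r_z\ge\bar c,\\ (1-\bar c)/(1-\hat r_z)&\text{otherwise,}\end{cases}
\qquad\qquad \delta=\min_z\sigma_z\hat r_z>0.
$$

Let $\Pr[Y=1]=1/2$. In class $+1$, use the given $\pi$ and $Q$, with $\widetilde Y$ conditionally independent of $A_{\rm c}$ and having rates $r$. In class $-1$, take any positive group proportions, let $A_{\rm c}=A$, and give group $z$ the false positive rate $\hat r_z-\delta/\sigma_z\in[0,\hat r_z)$. Both assumptions hold.

The program maximizes $c_1-c_{-1}$, which equals $s_z\delta/\sigma_z$ for every $z$. One of $\sigma_a,\sigma_{a'}$ equals one, so $c_1-c_{-1}\le\delta$. The maps $f_z(x)=\bar c+\sigma_z(x-\hat r_z)$ send $[0,1]$ into itself and attain this value, with $c_1=\bar c$ and $c_{-1}=\bar c-\delta$. Hence every optimal solution has $s_z=\sigma_z$ for all $z$, and

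$$
t_a-t_{a'}=\sigma_aD+\sigma_{a'}D'=G(r,a,a')=\Psi(M,b).
$$

For $k=2$ we have $\delta=\bar c$, so both false positive rates vanish and the noise in class $-1$ may be arbitrary. ∎

**Proof of Theorem 2.**

By Theorem 1, the supremum equals $\sup_\pi\Psi(M,b)$, taken over positive probability vectors. Put

$$
R=\left(\frac{1+\sqrt{\ell\theta}}{\sqrt\ell+\sqrt\theta}\right)^2=1+\frac{(1-\ell)(1-\theta)}{(\sqrt\ell+\sqrt\theta)^2}\ge1.
$$

The right side of (5) is $h(R)$.

*Upper bound.* Fix $\pi$ and a cut, and let $x=M_a(S)>0$ and $x'=M_{a'}(S)<1$. We must show that $(\ell+bx')/(\ell+bx)\le R$. This is clear if $x=1$. It is also clear if $\theta=0$, since then $R=1/\ell$.

Otherwise, multiply (4) by $\pi_d\pi_{d'}$ and sum over $d\in S$ and $d'\notin S$. After normalizing, we obtain $\theta x'(1-x)\le x(1-x')$. With $o=x/(1-x)$, this says that $x'/(1-x')\le o/\theta$. Since $\ell+bx=(\ell+o)/(1+o)$ is increasing in $o$,

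$$
\frac{\ell+bx'}{\ell+bx}\le\frac{(\ell\theta+o)(1+o)}{(\theta+o)(\ell+o)}
=1+\frac{(1-\ell)(1-\theta)}{o+\ell\theta/o+\ell+\theta}\le R. \tag{10}
$$

The last step uses $o+\ell\theta/o\ge2\sqrt{\ell\theta}$.

*Lower bound for $\theta<1$.* Some quadruple gives equality in (4) and has $Q_{da'}Q_{d'a}>0$. As $\theta<1$, it has $a\ne a'$ and $d\ne d'$. So $S=\{a,d\}$ contains neither $a'$ nor $d'$. For $w>0$, let $\pi$ tend to the distribution with masses $w/(1+w)$ at $d$ and $1/(1+w)$ at $d'$. In the limit,

$$
x=\frac{wQ_{da}}{wQ_{da}+Q_{d'a}},\qquad x'=\frac{wQ_{da'}}{wQ_{da'}+Q_{d'a'}}.
$$

If $\theta>0$, all four entries are positive and $x'/(1-x')=o/\theta$. Choosing $w$ so that $o=\sqrt{\ell\theta}$ gives equality throughout (10).

If $\theta=0$, then $Q_{da}=0$ or $Q_{d'a'}=0$. Let $w\to\infty$ in the first case and $w\to0$ in the second. Then $(x,x')\to(0,1)$, and the ratio tends to $1/\ell=R$.

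*Lower bound for $\theta=1$.* Since $Q\ne I$, there are $d\ne z$ with $Q_{dz}>0$. As $\pi$ concentrates on $d$, we have $M_{zz}\to0$. By (7), $\sup_\pi\Psi(M,b)\ge b=h(1)$. ∎

**Proof of Theorem 3.**

*Sufficiency.* If $\Gamma$ does not depend on $\tilde y$, Assumption I holds. For $Q=I$ or $b=0$, Theorem 1 gives zero bias. For $b=1$ there is nothing to prove. In all other cases, (5) with $\theta=1$ bounds the bias by $b$.

*Necessity of independence.* Suppose that $\Gamma(\cdot\mid1,a,\tilde y)$ depends on $\tilde y$ for some $a$. Then there is a positive $\pi$ for which the positive probability vectors

$$
u_z=\sum_a\pi_a\Gamma(z\mid1,a,1),\qquad v_z=\sum_a\pi_a\Gamma(z\mid1,a,-1)
$$

differ. Let $\Pr[Y=1]=1/2$, and give every group true positive rate $1/2$ and false positive rate $0$. Then $\widetilde Y$ is unbiased and Assumption II holds. Moreover, $H_{\rm c}(1,z)=u_z/(u_z+v_z)$ is not constant in $z$.

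Every feasible solution has $p_{-1,z}=c_{-1}$ and $s_zH_{\rm c}(1,z)=c_1-c_{-1}$. At an optimum, this difference equals $\min_zH_{\rm c}(1,z)>0$, so the slopes are not all equal. Hence $t_a=c_{-1}+s_a/2$ is not constant, and the bias has increased.

*Necessity of $\theta=1$.* Suppose that $\Gamma$ does not depend on $\tilde y$, but $\theta(Q)<1$. By the proof of Theorem 2, some positive $\pi$ has $\rho(M,1/2)>1$. Some cut then has $M_{a'}(S)>M_a(S)$. Apply Lemma 3 with $T=I$ and $g=\mathbf 1_S$. The bias of $\widetilde Y$ is $\varepsilon$, whereas

$$
(t_a-t_{a'})/\varepsilon\to1-M_a(S)+M_{a'}(S)>1.
$$

So the bias increases for small $\varepsilon$. ∎

**Proof of Theorem 4.**

*(i)* For $k=2$, equation (6) gives

$$
t_1-t_2=(r_1-r_2)\sum_zs_z\,(T_{1z}M_{z2}+T_{2z}M_{z1}).
$$

Since $|s_z|\le1$, the sum has absolute value at most $W_{12}+W_{21}=\kappa$.

Now let $k$ be arbitrary and suppose that Assumption II holds. Fix $a\ne a'$ and the slopes $s_z\in[0,1]$. By (6), $t_a-t_{a'}=L(r)$ for a linear form $L$ with $L(\mathbf 1)=0$. Hence $L(r)\le b\max_{g\in[0,1]^k}L(g)$.

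The coefficient of $g_a$ in $L(g)$ is $\sum_zs_z\big[T_{az}(1-M_{za})+T_{a'z}M_{za}\big]\ge0$. Symmetrically, the coefficient of $g_{a'}$ is nonpositive. The maximum is therefore attained at $\mathbf 1_S$ for some cut $(S,a,a')$, and

$$
L(\mathbf 1_S)=\sum_zs_z\big[T_{az}(1-M_z(S))+T_{a'z}M_z(S)\big]\le1-W_a(S)+W_{a'}(S)\le\kappa.
$$

For optimality, apply Lemma 3 with $g=\mathbf 1_S$ for a cut attaining $\kappa$.

*(ii)* Let $\nu_z=\sum_a\pi_aQ_{az}$, so that $\pi_aQ_{az}=\nu_zM_{za}$. In the inner product weighted by $\pi$,

$$
\langle u,Wv\rangle_\pi=\sum_z\nu_z(Mu)_z(Mv)_z.
$$

Thus the stochastic matrix $W$ is self-adjoint and positive semidefinite, and its eigenvalues lie in $[0,1]$. Write $\operatorname{Var}_z$ and $\operatorname{Cov}_z$ for variance and covariance under the $z$-th row of $M$. Since $W\mathbf 1=\mathbf 1$,

$$
\mathcal E(u):=\sum_z\nu_z\operatorname{Var}_z(u)=\langle u,(I-W)u\rangle_\pi\le(1-\lambda)\operatorname{Var}_\pi(u).
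$$

By (6) with $T=Q$, every $u\in\mathbb R^k$ satisfies

$$
\langle u,t-c\mathbf 1\rangle_\pi=\sum_z\nu_zs_z\operatorname{Cov}_z(u,r).
$$

Taking $u=\mathbf 1$ shows that $t$ has mean $c$. Taking $u=t$, and using $|s_z|\le1$ and the Cauchy–Schwarz inequality, gives

$$
\operatorname{Var}_\pi(t)\le\sqrt{\mathcal E(t)\,\mathcal E(r)}\le(1-\lambda)\sqrt{\operatorname{Var}_\pi(t)\operatorname{Var}_\pi(r)}.
$$

This is the claimed bound.

For optimality, take an eigenvector for $\lambda$ that is orthogonal to $\mathbf 1$, and shift and rescale it to a nonconstant $g\in[0,1]^k$. The standard deviation of $(I-W)g$ is $1-\lambda$ times that of $g$, so Lemma 3 completes the proof. ∎

**Proof of Theorem 5.**

Write $P_a\varphi=\mathbb E[\varphi(V)\mid Y=y,A=a]$. By conditional independence, $\sum_dM_{zd}P_d\varphi_z$ has the same value $c$ for all $z$. The positive rate of $\widehat Y$ in group $a$ is $t_a=\sum_zT_{az}P_a\varphi_z$. Therefore

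$$
|t_a-c|=\Big|\sum_zT_{az}\sum_{d\ne a}M_{zd}\,(P_a\varphi_z-P_d\varphi_z)\Big|\le B\,(1-W_{aa}).
$$

Adding this inequality for $a$ and $a'$ proves the claim. ∎
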